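# A Short Proof That Verifying Quantized Graph Neural Networks Is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sälzer, Schwarzentruber and Troquard proved that the linear-constrained validity problem (LVP) for quantized Graph Neural Networks is PSPACE-complete. We give a short proof of their theorem, including its two restricted hardness cases. For membership, we run the network on a graph that is guessed along the way, with no proof system. For hardness, a three-line recurrence turns a quantified Boolean formula into a network, with no detour through graded modal logic. The only results we import are Savitch's theorem and the PSPACE-completeness of quantified Boolean formulas.

## 1 Introduction

A Graph Neural Network (GNN) computes a vector at every vertex of a graph by repeatedly combining the vertex's state with the sum of its successors' states. Deployed GNNs are *quantized*: each number occupies a fixed number of bits. To verify such a network is to establish a guarantee over all input graphs.

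**Example 1.** A bank uses a GNN $N$ to score the accounts in a graph of transfers. It wants every account with at least ten chargebacks to score at least $0.8$, whatever the rest of the graph looks like. It therefore asks whether the input constraint $x_1\ge 10$ forces the output constraint $y_1\ge 0.8$.

Sälzer, Schwarzentruber and Troquard [2025], henceforth SST, formalize such questions as the problem LVP and show that it is PSPACE-complete. Their upper bound translates LVP into a logic $\mathcal L_{\mathsf{quantGNN}}$ and proves a tableau calculus sound and complete. Large or unbounded out-degrees call for further rules and a bound on the branching of models. Their lower bound passes from quantified Boolean formulas to modal logic on graphs of out-degree two, then to two fragments of graded modal logic, and finally to GNNs.

This paper replaces both arguments.

- We prove membership with a four-line procedure that generates exactly the sequences of states a vertex can have. It treats unary, binary and infinite degree bounds alike (Section 3).
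- We prove hardness by one reduction that covers both cases of SST. It ignores the vertex labels and works even for saturating arithmetic on $\{-1,0,1\}$ (Section 4).
- We observe that the same two arguments settle satisfiability for $\mathcal L_{\mathsf{quantGNN}}$ (Section 5).

The origins of the ideas are discussed in Section 6.

## 2 Fundamentals

We work in the setting of SST.

**Fixed-width arithmetic.** For each $n$, let $\mathbb K_n$ be a set of $n$-bit numbers containing $-1$, $0$ and $1$. It comes with an order, operations $+$ and $\times$, and an activation function $\alpha$. Membership in $\mathbb K_n$, comparisons, and the relations $a+b=c$, $a\times b=c$ and $\alpha(a)=c$ are uniformly decidable in space polynomial in $n$. By trying every $c$, we can then *compute* the operations in polynomial space. We usually write $\mathbb K$ for $\mathbb K_n$.

**Graphs.** Graphs are finite and directed, and each vertex $v$ has a label $\ell(v)\in\mathbb K^m$. A *pointed graph* $(G,v)$ has a distinguished vertex $v$. A *sink* is a vertex without successors.

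Addition in $\mathbb K$ need not be associative. As in the tableau rules of SST, the successors of a vertex therefore come in some order, which we regard as part of the graph. The sum $\sum_{v\to u}$ over the successors $u$ of $v$ is taken coordinatewise, in this order, starting from $0$.

Both halves of the proof use the following construction. To *join* pointed graphs $(G_1,u_1),\dots,(G_d,u_d)$, where $d\ge0$, take their disjoint union and add a new distinguished vertex with successors $u_1,\dots,u_d$.

**Graph Neural Networks.** A GNN $N$ consists of feedforward networks $\mathit{comb}_1,\dots,\mathit{comb}_L,\mathit{out}$ with activation $\alpha$, all evaluated in $\mathbb K$. The *states* of a vertex $v$ and the output are

$$
\boldsymbol x^0_v=\ell(v),\qquad
\boldsymbol x^{i}_v=\mathit{comb}_i\Big(\boldsymbol x^{i-1}_v,\ \sum_{v\to u}\boldsymbol x^{i-1}_u\Big),\qquad
N(G,v)=\mathit{out}(\boldsymbol x^L_v).
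$$

In a join, the old vertices keep their labels and successors, and hence their states.

**Definition 2 (LVP).** An instance consists of:

- a width $n$ in unary and a GNN $N$ over $\mathbb K_n$;
- systems $L_{\rm in}$ and $L_{\rm out}$ of linear inequalities;
- a bound $\delta\in\mathbb N\cup\{+\infty\}$, written in unary or binary when finite.

A *counterexample* is a pointed graph $(G,v)$ of out-degree at most $\delta$ such that $\ell(v)$ satisfies $L_{\rm in}$ and $N(G,v)$ violates $L_{\rm out}$. LVP asks whether the instance is *valid*, that is, has no counterexample.

**Two classical results.** We use the following facts.

1. If a nondeterministic Turing machine stays within polynomial space on all its runs, halting or not, then the set of inputs with an accepting run is in PSPACE [Savitch, 1970].
2. Deciding the truth of a closed prenex quantified Boolean formula (QBF) whose matrix is in conjunctive normal form is PSPACE-complete [Stockmeyer, 1976].

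Being a deterministic class, PSPACE is closed under complement.

## 3 Upper Bound

Call $h_i(v)=(\boldsymbol x^0_v,\dots,\boldsymbol x^i_v)$ the *$i$-history* of $v$, and let $h_{-1}(v)$ be the empty tuple. The history of a vertex is determined by its label and a single sum:

$$
h_i(v)=F_i\Big(\ell(v),\ \sum_{v\to u}h_{i-1}(u)\Big). \tag{1}
$$

Here $F_i$ just runs the first $i$ layers. It maps $(\boldsymbol x^0,(\boldsymbol a^0,\dots,\boldsymbol a^{i-1}))$ to $(\boldsymbol x^0,\dots,\boldsymbol x^i)$, where $\boldsymbol x^j=\mathit{comb}_j(\boldsymbol x^{j-1},\boldsymbol a^{j-1})$.

We read (1) as a nondeterministic procedure.

> **Gen**$(i)$:
> 1. Guess a label $\boldsymbol x\in\mathbb K^m$.
> 2. Set $\boldsymbol a:=\boldsymbol 0$.
> 3. If $i>0$, repeat $\boldsymbol a:=\boldsymbol a+\mathrm{Gen}(i-1)$ at most $\delta$ times, guessing before each round whether to stop.
> 4. Return $F_i(\boldsymbol x,\boldsymbol a)$.

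**Lemma 3.** *The values that $\mathrm{Gen}(i)$ can return are exactly the $i$-histories of vertices in graphs of out-degree at most $\delta$.*

*Proof.* We use induction on $i$. For $i=0$, both sides consist of the values of $F_0$ on all labels. Let $i>0$.

Given a vertex $v$, guess its label and make one recursive call per successor, in order. By induction, the call for $u$ can return $h_{i-1}(u)$. By (1), the result is then $h_i(v)$.

Conversely, consider a run that returns. By induction, its $d\le\delta$ recursive calls return the $(i-1)$-histories of some pointed graphs of out-degree at most $\delta$. Join these graphs and give the new vertex $v$ the guessed label. By (1), the run returns $h_i(v)$. ∎

**Theorem 4.** *LVP is in PSPACE, whether $\delta$ is unary, binary or infinite.*

*Proof.* Run $\mathrm{Gen}(L)$ to obtain $(\boldsymbol x^0,\dots,\boldsymbol x^L)$. Accept if $\boldsymbol x^0$ satisfies $L_{\rm in}$ and $\mathit{out}(\boldsymbol x^L)$ violates $L_{\rm out}$. By Lemma 3, some run accepts if and only if there is a counterexample.

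At most $L+1$ calls are active at any time. Each stores $\boldsymbol x$ and $\boldsymbol a$, which are polynomially many $n$-bit numbers. If $\delta$ is finite, it also stores a round counter in binary. If $\delta=+\infty$, nothing is counted. Evaluating $F_i$ and the final test takes polynomial space. So every run stays within polynomial space, and Savitch's theorem and complementation give the claim. ∎

## 4 Lower Bounds

We now fix $\mathbb K$ and, following SST, let $\alpha$ be the truncated ReLU, $\alpha(x)=\max(0,\min(1,x))$. As in their reduction, the arithmetic is understood to behave normally in the absence of rounding and overflow. Precisely, $0+c=c+0=1\times c=c$ and $0\times c=0$, and operations on the small integers named below are exact whenever the result is again one of them.

Write $j_{\mathbb K}$ for the sum of $j$ ones computed in $\mathbb K$. The two cases of SST are:

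- $\text{Case}_{\{0,1,2\},\delta=2}$: besides $-1$, $0$ and $1$, the set $\mathbb K$ contains $2$, and $\delta=2$.
- $\text{Case}_{\{-2..3\},\mathit{satu}}$: the set $\mathbb K$ contains $-2,\dots,3$, we have $j_{\mathbb K}\ge 3$ for all integers $j\ge3$, and $\delta=+\infty$.

Both imply the following condition, which is all we need from them:

$$
\delta\ge 2,\quad\text{and}\quad j_{\mathbb K}\ge 1\ \text{ for every integer } j \text{ with } 1\le j\le\delta. \tag{$*$}
$$

### 4.1 Gates as Neurons

A *circuit* is a list of gates, each of which is true or false at every vertex of a graph. There are three kinds of gate, where $f$ and $g$ denote earlier gates:

- $1$ is true everywhere;
- $f\setminus g$ is true where $f$ is true and $g$ is false;
- $\Diamond f$ is true where some successor satisfies $f$.

We abbreviate $\neg f=1\setminus f$, $\ f\wedge g=f\setminus\neg g$ and $f\vee g=\neg(\neg f\setminus g)$.

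**Lemma 5.** *Assume $(*)$. Given a circuit $f_1,\dots,f_r$, one can build in polynomial time a GNN that, on graphs of out-degree at most $\delta$, outputs $1$ where $f_r$ is true and $0$ elsewhere.*

*Proof.* We arrange that the state after layer $t$ is the $0/1$ vector of truth values of $f_1,\dots,f_t$. Let $x_j$ and $a_j$ be the $j$-th coordinates of the two arguments of $\mathit{comb}_t$. The layer copies each coordinate $j<t$ with the neuron $\alpha(x_j)$. It computes coordinate $t$ as

$$
\alpha(1)\ \text{ if } f_t=1,\qquad
\alpha(x_j-x_{j'})\ \text{ if } f_t=f_j\setminus f_{j'},\qquad
\alpha(a_j)\ \text{ if } f_t=\Diamond f_j .
$$

The first gate is necessarily $1$, so the first layer discards the label. A difference of two bits is computed exactly. By $(*)$, the sum $a_j$ is at least $1$ if some successor satisfies $f_j$, and it is $0$ otherwise. So each neuron returns the required bit. The output layer is $\alpha(x_r)$. ∎

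### 4.2 The Reduction

Take a closed QBF with matrix $\chi$, and number its variables $p_0,\dots,p_{k-1}$ from the innermost quantifier outwards. The formula is thus $\Phi_k$, where

$$\Phi_0=\chi,\qquad \Phi_{i+1}=Q_i\,p_i\ \Phi_i .$$

Identify the literal $p_i$ with the number $2i+1$, and the literal $\neg p_i$ with $2i+2$. Let $\circ_i$ be $\wedge$ if $Q_i=\forall$, and $\vee$ if $Q_i=\exists$. The circuit is

$$
\boxed{
\begin{aligned}
d_0&=\neg\Diamond 1,\qquad d_{j+1}=\Diamond d_j &&(0\le j<3k),\\
w_0&=\chi\ \text{ with each literal }\lambda\text{ replaced by }d_\lambda,\\
w_{i+1}&=\Diamond(w_i\setminus d_{3i+1})\ \circ_i\ \Diamond(w_i\setminus d_{3i+2}) &&(0\le i<k).
\end{aligned}}
$$

It has $O(k+|\chi|)$ gates, because the two occurrences of $w_i$ refer to the same gate.

The gate $d_j$ is true at $v$ exactly when some walk of $j$ edges leads from $v$ to a sink. Intuitively, a vertex satisfying $w_0$ "uses" the literal $\lambda$ by having such a walk of length $\lambda$. A vertex $i$ steps earlier forbids every such use by making $d_{i+\lambda}$ false.

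Let $0\le i\le k$, and let $\rho$ be a truth assignment to $p_i,\dots,p_{k-1}$. Call a vertex an *$(i,\rho)$-witness* if $w_i$ is true there, and $d_{i+\lambda}$ is false there for every literal $\lambda$ that $\rho$ makes false.

**Lemma 6.** *If some graph contains an $(i,\rho)$-witness, then $\rho$ satisfies $\Phi_i$. Conversely, if $\rho$ satisfies $\Phi_i$, then some graph of out-degree at most $2$ contains an $(i,\rho)$-witness.*

*Proof.* We use induction on $i$.

*Base.* At a $(0,\rho)$-witness, every clause of $\chi$ has a literal $\lambda$ for which $d_\lambda$ is true. Such a literal is not false under $\rho$. Since $\rho$ assigns all variables, it satisfies $\chi$.

Conversely, let $\rho$ satisfy $\chi$. Take a path $u_0\to u_1\to\dots\to u_{2k+1}$, and add an edge $u_{\lambda-1}\to u_{2k+1}$ for each literal $\lambda$ that is true under $\rho$. Out-degrees are at most $2$, and $u_{2k+1}$ is the only sink. The lengths of the walks from $u_0$ to it are $2k+1$ and the true literals. So, at $u_0$, each $d_\lambda$ with $1\le\lambda\le 2k$ has the truth value of $\lambda$ under $\rho$. Hence $u_0$ is a $(0,\rho)$-witness.

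*Step.* Let $\rho$ assign $p_{i+1},\dots,p_{k-1}$. For $b\in\{1,2\}$, let $\rho_b$ be its extension to $p_i$ that makes the literal $2i+b$ false. Read "for $Q_i$ $b$" as "for both $b$" if $Q_i=\forall$, and as "for some $b$" if $Q_i=\exists$. Then $\rho$ satisfies $\Phi_{i+1}$ if and only if $\rho_b$ satisfies $\Phi_i$ for $Q_i$ $b$.

A vertex $v$ is an $(i+1,\rho)$-witness if and only if both of the following hold:

- **(a)** at every successor of $v$, the gate $d_{i+\lambda}$ is false for every literal $\lambda$ that $\rho$ makes false;
- **(b)** for $Q_i$ $b$, some successor of $v$ is an $(i,\rho_b)$-witness.

Indeed, (a) says that the relevant gates $d_{i+1+\lambda}=\Diamond d_{i+\lambda}$ are false at $v$. The only further literal that $\rho_b$ makes false is $2i+b$, and $i+(2i+b)=3i+b$. So, given (a), a successor is an $(i,\rho_b)$-witness exactly when it satisfies $w_i\setminus d_{3i+b}$. Condition (b) then says that $w_{i+1}$ is true at $v$.

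If an $(i+1,\rho)$-witness exists, then (b) and the induction hypothesis show that $\rho$ satisfies $\Phi_{i+1}$.

Conversely, let $\rho$ satisfy $\Phi_{i+1}$. For each $b$ such that $\rho_b$ satisfies $\Phi_i$, induction gives a graph of out-degree at most $2$, pointed at an $(i,\rho_b)$-witness. Join these one or two graphs. The new vertex satisfies (b) by construction, and (a) because each $\rho_b$ extends $\rho$. ∎

**Example 7.** For the false formula $\exists p_1\forall p_0\,\big((p_0\vee\neg p_1)\wedge(\neg p_0\vee p_1)\big)$, we get

$$w_0=(d_1\vee d_4)\wedge(d_2\vee d_3),\qquad w_1=\Diamond(w_0\setminus d_1)\wedge\Diamond(w_0\setminus d_2).$$

Thus $w_1$ implies $\Diamond d_4\wedge\Diamond d_3$, which is $d_5\wedge d_4$. Consequently $w_2=\Diamond(w_1\setminus d_4)\vee\Diamond(w_1\setminus d_5)$ is true nowhere.

**Theorem 8.** *LVP is PSPACE-complete. It is PSPACE-hard for every fixed $\mathbb K$ and $\delta$ satisfying $(*)$, and in particular in $\text{Case}_{\{0,1,2\},\delta=2}$ and in $\text{Case}_{\{-2..3\},\mathit{satu}}$.*

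*Proof.* Membership is Theorem 4. For hardness, given $\Phi_k$, let $N$ be the GNN that Lemma 5 builds for the circuit ending in $w_k$. Let $L_{\rm in}$ be trivially true, and let $L_{\rm out}$ be $y_1\le0$. This instance is computable in polynomial time.

Its counterexamples are the pointed graphs of out-degree at most $\delta$ whose distinguished vertex satisfies $w_k$, that is, is a $(k,\emptyset)$-witness. By Lemma 6 and $\delta\ge2$, a counterexample exists if and only if $\Phi_k$ is true. So the complement of LVP is PSPACE-hard, and therefore so is LVP. ∎

All weights and biases of $N$ lie in $\{-1,0,1\}$, and its combination functions have no hidden layers. Condition $(*)$ also holds for saturating arithmetic on $\{-1,0,1\}$ with any $\delta\ge 2$, so two bits suffice for hardness.

## 5 Satisfiability of $\mathcal L_{\mathsf{quantGNN}}$ Formulas

The proof of Theorem 8 does not use the logic of SST, but it also yields their result on that logic. Its expressions are

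$$\xi::=c\mid x_j\mid\alpha(\xi)\mid \mathit{agg}(\xi)\mid\xi+\xi\mid c\times\xi\qquad(c\in\mathbb K).$$

At a vertex $v$, the feature $x_j$ has value $\ell(v)_j$, and $\mathit{agg}(\xi)$ is the sum of the values of $\xi$ at the successors of $v$. The other operations are those of $\mathbb K$. Formulas are Boolean combinations of atoms $\xi\ge c$, stored with shared subexpressions. Given $n$ and $\delta$ as in Definition 2, the satisfiability problem asks whether a formula holds at some vertex of a graph of out-degree at most $\delta$.

**Corollary 9.** *Satisfiability for $\mathcal L_{\mathsf{quantGNN}}$ is in PSPACE. With truncated ReLU, it is PSPACE-hard whenever $(*)$ holds.*

*Proof.* Redefine $h_i(v)$ as the tuple of values at $v$ of those subexpressions in which $\mathit{agg}$ is nested at most $i$ deep. If $\mathit{agg}(\xi)$ is among them, then $\xi$ is recorded in $h_{i-1}$. So (1) holds, with $F_i$ evaluating the subexpressions bottom-up in polynomial space, and the proof of Lemma 3 applies unchanged. Run Gen at the nesting depth of the formula, and accept if the returned values make the formula true. The space analysis is that of Theorem 4.

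For hardness, write the three kinds of gate as the expressions $1$, $\alpha(f+(-1)\times g)$ and $\alpha(\mathit{agg}(f))$. As in Lemma 5, these compute the truth values of the gates. By Lemma 6, the formula $w_k\ge1$ is satisfiable if and only if $\Phi_k$ is true. ∎

**Remark 10 (ReLU).** Both hardness proofs use truncation only to turn a count $s=\mathit{agg}(f)$ into a bit. When $\alpha$ is ReLU, use $\alpha(s-\alpha(s-1))$ instead, which takes two GNN layers. This is correct whenever the two subtractions are exact. That is automatic in the first case, where $s\in\{0,1,2\}$. In the second case it is an assumption on $\mathbb K$, on which the ReLU argument of SST also relies. If $\mathbb K$ rounds large counts, $\alpha(1-\alpha(1-s))$ works instead, provided only that $1-s\le0$ in $\mathbb K$ for every count $s\ge1$.

## 6 Related Work

The PSPACE-completeness of LVP and of $\mathcal L_{\mathsf{quantGNN}}$ is due to SST. Versions of the result are restated in the lecture notes of Schwarzentruber [2025] and in the survey of Kuusisto and Lutz [2026]. The proof of SST is the only earlier one we know of.

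Exploring a tree one branch at a time goes back, in modal logic, to Ladner [1977]. Benedikt et al. [2024] apply it to GNNs with truncated ReLU, and running sums occur in the appendix of SST. The tableau of SST prescribes values at a vertex and decomposes them into obligations for its successors. Gen computes values from the successors instead, so every value it returns is realized. This removes the translation into logic, the tableau rules and the clash conditions. Gen also never guesses an out-degree, so the case $\delta=+\infty$ needs no bound on branching.

Lemma 5 is a special case of the coordinate-per-subformula construction of Barceló et al. [2020]. Reducing QBF to modal satisfiability is due to Ladner [1977]. Treating one quantifier at a time is in the spirit of the proofs of Statman [1979] and Švejdar [2003] for intuitionistic logic. Fixing a variable throughout a subtree by a string of modalities appears, for instance, in Hemaspaandra [2001]. Replacing variables by the shape of the graph, such as distances to sinks, comes from the work on one-variable and variable-free modal logic by Halpern [1995], Hemaspaandra [2001], and Chagrov and Rybakov [2003].

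We borrow these ideas but none of these theorems. The saving in Section 4 comes from letting one family of gates $d_j$ both represent the literals and carry the choices made at the quantifiers. No formula is needed to force a full assignment tree, to copy variables along edges, or to limit out-degrees. Ignoring labels has a further benefit. The reduction of SST is analysed on $0/1$ labels, whereas LVP ranges over all labels in $\mathbb K^m$, and here that difference needs no attention.

## 7 Conclusion and Perspectives

The PSPACE-completeness of LVP follows from two short inductions, each of which builds its graphs by joining smaller ones under a new vertex.

The upper bound uses little about the network. It applies whenever the combination functions are computable in polynomial space and the aggregate can be accumulated in polynomial space, one successor at a time. It does rely on a join leaving the old states unchanged. Global readout destroys this property, and verification then becomes (co)NEXPTIME-complete [Chernobrovkin et al., 2026]. It would be interesting to find an equally short proof of that result.
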